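\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand\R{\mathbb R}
\newcommand\X{\mathbb X}
\newcommand\E{\mathbb E}
\newcommand\Pb{\mathbb P}
\newcommand\md{\,\mathrm d}
\newcommand\e{\varepsilon}
\newcommand\Var{\operatorname{Var}}
\newcommand\op{\mathrm{op}}
\newcommand\HS{\mathrm{HS}}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\ind[1]{\mathbf 1(#1)}

\begin{document}

\title{Nearest-neighbour matching under covariate shift and the price of the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local polynomial matching estimates a target expectation under covariate shift with mean-squared error of order $m^{-1}+n^{-1}+n^{-2\ell/d_0}$. Here $m$ and $n$ are the target and source sample sizes, $\ell$ is the regularity of the regression function, and $d_0$ is the intrinsic dimension of the covariates. The known bounds deteriorate with the ambient dimension $d$, and Viel (2026) left open whether an adaptive estimator can avoid this. We show that the answer depends on the support and on how derivatives are measured. On an unknown smooth manifold, the rate holds with a constant and a number of neighbours that do not depend on $d$. It also holds uniformly in $d$ with no manifold structure and no density, if the derivatives are bounded in Hilbert--Schmidt norm or if $\ell\le2$. For derivatives bounded in operator norm on a general support, we find the minimax risk jointly in $(m,n,d)$, up to a power of $\ln n$, for $1<\ell<1+d_0/2$. For integers $2\le\ell\le d_0/2$, the best constant in the usual rate is $d^{(\ell-1)(\ell-2)/d_0+o(1)}$. The upper bounds allow unbounded supports.
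\end{abstract}

\section{Introduction}

Under \emph{covariate shift} \cite{shimodaira}, labels are observed in a source population, and the quantity of interest is an average over a target population with different covariates. Risk estimation in transfer learning and the estimation of average treatment effects are both of this kind. Matching replaces each missing label with the labels of nearby source points \cite{AI06}. Its variance is typically of parametric order, but its bias has to be corrected once the dimension is moderately large \cite{AI11}.

Holzmann and Meister \cite{HM} correct the bias by fitting a polynomial of degree $L$ to the $k$ nearest neighbours of each target point. Viel, Truquet and Yamane \cite{VTY} weakened the geometric assumptions of that result. Viel \cite{viel}, the closest work to ours, extended it to unbounded supports. Under conditions on ball masses and on transferability, Theorems 2, 4 and 5 of \cite{viel} bound the mean-squared error by
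\begin{equation}\label{old}
C\Big(\frac1m+\frac1n+\Big(\frac kn\Big)^{1\wedge2\ell/d_0}\Big),\qquad k\ge(2D+1)K^*,\quad K^*=\binom{d+L}L,\quad D=d\binom{d+L}{L-1}.
\end{equation}

The exponent in \eqref{old} involves only the intrinsic dimension $d_0$, but the ambient dimension $d$ remains in three places. The constant $C$ depends on $d$. For fixed $L$, the number of neighbours is at least of order $d^{2L}$. Finally, the third inequality in Condition (A2) of \cite{viel} forces the source distribution to have a Lebesgue density near almost every target point, as one sees by applying it to a power of a null set. For $L\ge1$, exactly low-dimensional designs are therefore not covered. Section III-A of \cite{viel} leaves open the construction of adaptive estimators whose constants are free of $d$.

For regression, adaptation of the exponent to $d_0$ is well known, on manifolds \cite{BL,WDM} and on sets of small box dimension \cite{NI,HS}. Our concern is the whole risk, including when $d$ is comparable to $n$ or larger. To our knowledge, its optimal dependence on $d$ in the present problem had not been determined.

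We observe an i.i.d.\ source sample $(X_i,Y_i)_{i\le n}$ with $X_i\sim P$, and an independent i.i.d.\ target sample $(X_j^*)_{j\le m}$ with law $Q$. Both laws are carried by an unknown Borel set $\X\subset\R^d$, and $Q$ has a density $\rho$ with respect to $P$. Given a function $h$, put $Z_i:=h(X_i,Y_i)$ and $g(x):=\E[Z_1\mid X_1=x]$. The estimand and the estimators are
\[
e(h):=\int g\md Q,\qquad \hat e(h):=\frac1m\sum_{j=1}^m\hat h(X_j^*),
\]
where $\hat h$ is computed from the source sample alone.

Our contributions are as follows.
\begin{enumerate}
\item On an unknown smooth manifold, a local ridge estimator attains the rate \eqref{old} with $C$ and $k$ independent of $d$ (Theorem \ref{manifold}).
\item With only a lower bound on the source mass of balls in place of the manifold, a corrected matching estimator has an explicit risk bound (Theorem \ref{upper}). The bound is free of $d$ for Hilbert--Schmidt smoothness and for $\ell\le2$. The estimator uses neither $\X$ nor $d_0$.
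\item This bound is minimax up to a power of $\ln n$, uniformly in $d$ (Theorem \ref{minimax}). For operator-norm smoothness $\ell>2$, a polynomial dependence on $d$ is unavoidable, and we identify its exponent (Corollary \ref{price}).
\end{enumerate}

Section \ref{special} treats smooth manifolds. Section \ref{general} treats general supports and the lower bound, and Section \ref{ate} applies the result to treatment effects. Section \ref{conclusion} concludes. The proofs are in Section \ref{proofs} and rely on lemmas proved in the Appendix.

\section{Rates in a special case: smooth manifolds}\label{special}

\subsection{Notation}

The norm on $\R^d$ is Euclidean and $B(z,r)$ is a closed ball. We identify $j$-linear forms with tensors. The operator norm $\norm T_\op$ is the supremum of $T$ over unit vectors. The Hilbert--Schmidt norm $\norm T_\HS$ is the Euclidean norm of the array of entries. Fixing all indices but one gives
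\begin{equation}\label{norms}
\norm T_\op^2\le\norm T_\HS^2\le d^{\,j-1}\norm T_\op^2\qquad(j\ge1).
\end{equation}
Throughout, $\ell=L+\alpha$, where $L\ge1$ is an integer and $\alpha\in(0,1]$.

For $n>k$, let $\tau(z)$ be the distance from $z$ to its $(k+1)$th nearest source point, and let $I_k(z):=\{i:\norm{X_i-z}<\tau(z)\}$.

\subsection{Rates for the local ridge estimator}

Fix $r_0\in(0,1]$. If $\tau(z)>r_0$, set $\hat h(z):=0$ and $w(z):=0$. Otherwise set
\[
\hat h(z):=\sum_{i\in I_k(z)}w_i(z)Z_i,\qquad w(z):=\big(\mathsf K+\tau(z)^{2L+2}I\big)^{-1}(1,\dots,1)^\top,\qquad \mathsf K_{ii'}:=\sum_{j=0}^L\langle X_i-z,X_{i'}-z\rangle^j,
\]
with $i,i'\in I_k(z)$. This is a $k\times k$ system, and no tangent space is estimated. Ridge penalties for local polynomials go back to Seifert and Gasser \cite{SG}. Here the penalty matches the squared error made in approximating the manifold by a polynomial graph.

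\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} For $Q$-almost all $z$, the conditional variance of $Z_1$ given $X_1$ is at most $\sigma^2(z)$ on $\X\cap B(z,r_0)$. There are $j$-linear forms $T_{z,j}$, $0\le j\le L$, of operator norm at most $\mathcal G(z)$, with $T_{z,0}=g(z)$, such that on this set
\[
\Big|g(x)-\sum_{j=0}^L\langle T_{z,j},(x-z)^{\otimes j}\rangle\Big|\le\mathcal G(z)\norm{x-z}^\ell.
\]
\item\label{M2} For each $z\in\X$ there are a $d_0$-dimensional subspace $E_z$ and a $C^{L+1}$ map $\varphi_z:E_z\cap B(0,r_0)\to E_z^\perp$ such that $\X\cap B(z,r_0)$ is contained in the graph $\{z+u+\varphi_z(u)\}$. Moreover $\varphi_z(0)=0$, $\norm{D\varphi_z}_\op\le1/4$, and $\norm{D^j\varphi_z}_\op\le H$ for $2\le j\le L+1$.
\item\label{M3} $P$ has a density $f_P$ with respect to $d_0$-dimensional Hausdorff measure on $\X$. There are functions $p>0$ and $v\ge1$ such that, for $Q$-almost all $z$ and all $r\in(0,r_0]$,
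\[
P(B(z,r))\ge p(z)r^{d_0},\qquad f_P\le v(z)\,P(B(z,r))\,r^{-d_0}\ \text{ on }\X\cap B(z,r).
\]
\end{enumerate}

\begin{thrm}[Mean-squared error on a manifold]\label{manifold}
Assume \ref{M1} to \ref{M3} and let $n>k\ge\binom{d_0+L}L+2L$. Then
\[
\E[(\hat e(h)-e(h))^2]\le C\bigg[\frac1m\int v^{2L}(\mathcal G^2+\sigma^2)\md Q+\frac1n\int v^{2L}\sigma^2\rho\md Q+\Big(\int v^L\mathcal G\,\big(1\wedge(np)^{-\ell/d_0}\big)\md Q\Big)^2\bigg],
\]
where $C$ depends only on $d_0,\ell,k,H$ and $r_0$.
\end{thrm}

When $d_0=d$, Condition \ref{M2} holds with $\varphi_z=0$. The assumptions of \cite[Theorem 2]{viel}, for the Euclidean norm, make $v,\mathcal G,\sigma$ bounded and make $\int\rho\md Q$ and $\int p^{-1/2}\md Q$ finite. So Theorem \ref{manifold} recovers the rate of that theorem for fixed $k$, without its assumption on the $Q$-mass of balls. When $d_0<d$, the bound is unchanged, and an upper bound on $d_0$ suffices to choose $k$.

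\section{Rates under general conditions}\label{general}

We now drop the manifold and the density. The norm $|\cdot|$ on derivatives then matters. We treat two cases together:
\[
|\cdot|=\norm\cdot_\HS\ \text{ and }\ \kappa:=1,\qquad\text{or}\qquad|\cdot|=\norm\cdot_\op\ \text{ and }\ \kappa:=d.
\]
In both cases $\norm T_\HS^2\le\kappa^{j-1}|T|^2$ for a $j$-linear form $T$.

\subsection{The corrected matching estimator}\label{estimator}

We match each point to one neighbour and then, in the spirit of \cite{AI11}, estimate the matching error by regression. The features are chosen so that derivatives of different orders are read at different scales. A derivative of order $j$ costs $\kappa^{j-1}$ in squared norm, so it is stored at $\kappa^{j-1}$ times fewer places than the gradient.

\emph{Interpolation.} Given $c_0,\dots,c_L\in\R^d$, a polynomial $q$ of degree at most $L$ is determined by the symmetric tensors $D^jq(c_j)$. These can be prescribed freely, because the system is triangular. This is Abel--Goncharov interpolation; see \cite{CMS} for multivariate versions. Hence
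\begin{equation}\label{gonch}
q(x)=\sum_{j=0}^L\big\langle D^jq(c_j),\,G_j(x;c_0,\dots,c_{j-1})\big\rangle,
\end{equation}
where $G_0=1$ and $G_j=x^{\otimes j}/j!-\sum_{i<j}\operatorname{Sym}(c_i^{\otimes(j-i)}\otimes G_i)/(j-i)!$.

\emph{Trees.} Take three disjoint parts of the source sample, each of size $\lfloor n/3\rfloor$. The distinct covariate values in the first part are the \emph{anchors}. An anchor $a$ carries the label $Z_a$ of its first occurrence. All ties are broken by index.

Choose nested sets $\mathcal N_0\subset\mathcal N_1\subset\cdots$ of anchors greedily, so that $\mathcal N_t$ is maximal with mutual distances greater than $2^{-t}$. Link each point of $\mathcal N_{t+1}$ to its nearest point in $\mathcal N_t$. This gives a forest of the cover-tree type \cite{BKL}, with roots $\mathcal N_0$. Let $\pi(x)$ be the anchor nearest to $x$, and let $\pi_t(x)$ be the ancestor of $\pi(x)$ in $\mathcal N_t$. Then
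\begin{equation}\label{drift}
\norm{\pi(x)-\pi_t(x)}\le2^{1-t}.
\end{equation}

Call $x$ \emph{censored} if $\norm{x-\pi(x)}>1$. For a root $o$ and an integer $S\ge0$, put $\delta:=2^{-S}$ and define the \emph{block}
\[
B:=\{x:\ \pi_0(x)=o,\ \delta/2<\norm{x-\pi(x)}\le\delta\}.
\]
Let $M_B$ be one plus the number of covariates of the second part in $B$, and let $\bar s:=\lfloor\log_2M_B\rfloor$. Let $N_t$ be the number of descendants of $o$ in $\mathcal N_t$, so that $N_0=1$.

\emph{Features.} For $0\le s\le\bar s$ and $1\le j\le L$, call $(s,j)$ \emph{active} if $\kappa^{j-1}\le2^s$. Set
\[
t(s,j):=\max\{0\le t\le S:\ N_t\,\kappa^{j-1}\le2^s\}
\]
if $(s,j)$ is active, and $t(s,j):=0$ otherwise. Put $\Delta_{s,j}:=2^{-t(s,j)}$ and $c_{s,j}(x):=\pi_{t(s,j)}(x)$.

The feature space is an orthogonal sum. It has one real coordinate for each anchor. It also has one space of $j$-tensors, with the Hilbert--Schmidt norm, for each $(B,s,j,c)$ with $(s,j)$ active and $c$ a node of level $t(s,j)$ in the tree of $B$.

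For censored $x$, let $\Phi(x):=0$. For other $x$, the coordinate of $\Phi(x)$ at the anchor $\pi(x)$ is $1$. If $x\in B$, then for each active $(s,j)$ the component of $\Phi(x)$ at $(B,s,j,c_{s,j}(x))$ is
\begin{equation}\label{feature}
\frac{G_j\big(x;\pi(x),c_{s,1}(x),\dots,c_{s,j-1}(x)\big)}{(1+\bar s-s)\,\delta\prod_{1\le i<j}\Delta_{s,i}}.
\end{equation}
All other components are zero.

\emph{Estimator.} Let $\hat h_0(x):=Z_{\pi(x)}$ for uncensored $x$, and $\hat h_0(x):=0$ otherwise. With $i$ running over the third part, set
\[
\hat h(x):=\hat h_0(x)+\langle\hat\beta,\Phi(x)\rangle,\qquad\hat\beta:=\operatorname*{argmin}_\beta\sum_i\big(Z_i-\hat h_0(X_i)-\langle\beta,\Phi(X_i)\rangle\big)^2+\norm\beta^2.
\]
The only inputs are $L$ and $\kappa$. Inner products of features are explicit polynomials in inner products of covariates, so no tensor has to be stored.

\subsection{Rates for the corrected matching estimator}

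Let $\mathcal Y\subset\X$ be a countable set such that the balls $B(y,1/2)$, $y\in\mathcal Y$, cover $\X$, and write $B_y:=B(y,4)$. This set serves only to state the result.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} $\Var(Z_1\mid X_1)\le\sigma^2$. The function $g$ is defined on $\R^d$, with $|D^jg|\le1$ for $0\le j\le L$ and $|D^Lg(x)-D^Lg(x')|\le\norm{x-x'}^\alpha$.
\item\label{G2} There is a real number $d_0>0$ and, for each $y\in\mathcal Y$, numbers $p_y,R_y>0$ such that $P(B(z,r))\ge p_yr^{d_0}$ and $\rho(z)\le R_y$ for all $z\in\X\cap B_y$ and $r\in(0,1]$.
\end{enumerate}

Put $\alpha_j:=1$ for $j<L$ and $\alpha_L:=\alpha$, so that $\sum_{j=1}^L\alpha_j=\ell-1$. For $\nu>0$, define
\begin{equation}\label{psi}
r_j(\nu):=\Big(1\wedge\frac{\kappa^{j-1}}\nu\Big)^{1/d_0},\qquad\psi_\kappa(\nu):=r_1(\nu)\prod_{j=1}^Lr_j(\nu)^{\alpha_j}.
\end{equation}

\begin{thrm}[Mean-squared error on a general support]\label{upper}
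Assume \ref{G1} and \ref{G2}, with $1<\ell<1+d_0/2$ and $n\ge3$. The corrected matching estimator satisfies
\[
\E[(\hat e(h)-e(h))^2]\le C\bigg[\frac{1+\sigma^2}m+\frac{\sigma^2}n\int\rho\md Q+\Big(\sum_{y\in\mathcal Y}R_y\,P(B_y)\,\psi_\kappa(np_y)\Big)^2\bigg],
\]
where $C$ depends only on $\ell$ and $d_0$.
\end{thrm}

If $\kappa=1$ or $\ell\le2$, then $\psi_\kappa(\nu)=1\wedge\nu^{-\ell/d_0}$ and $d$ does not appear. For every $\gamma\in[0,\ell/d_0]$, the last term is then at most $n^{-2\gamma}(\sum_yR_yP(B_y)p_y^{-\gamma})^2$. This sum is an upper Riemann sum for the transferability integral $\int p^{-\gamma}\md Q$ of \cite{viel}. The range of $\ell$ includes the critical value $d_0/2$. When the sum with $\gamma=1/2$ and $\int\rho\md Q$ are finite, the rate there is parametric, with no logarithmic factor.

\subsection{Minimax lower bounds}

Take $h(x,y)=y$. Let $\Sigma_\kappa(d)$ be the class of models on $\R^d$ such that
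\begin{itemize}
\item Condition \ref{G1} holds with $\sigma=1$;
\item $\X$ has diameter at most $1/2$, and $P(B(z,r))\ge r^{d_0}/4$ for $z\in\X$ and $r\le1$;
\item $\rho\le4$.
\end{itemize}
Let $\mathcal R_\kappa(m,n,d)$ be the infimum over all estimators of the maximal mean-squared error on $\Sigma_\kappa(d)$.

\begin{thrm}[Minimax risk]\label{minimax}
Let $d_0$ be a positive integer and $\ell>1$. For all $m\ge1$, $n\ge3$ and $d\ge d_0+L$,
\[
\mathcal R_\kappa(m,n,d)\ge c\Big(\frac1m+\frac1n+\frac{\psi_\kappa(n)^2}{(\ln n)^{1+8\ell/d_0}}\Big).
\]
If $\ell<1+d_0/2$, then also $\mathcal R_\kappa(m,n,d)\le C(m^{-1}+n^{-1}+\psi_\kappa(n)^2)$. The constants $c,C>0$ depend only on $\ell$ and $d_0$.
\end{thrm}

For example, take the operator norm, $d_0=6$ and $\ell=3$. Up to logarithms, the minimax risk is $m^{-1}+(d\wedge n)^{1/3}/n$. In general, the theorem identifies the constant in \eqref{old}.

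\begin{coro}[Price of the ambient dimension]\label{price}
Let $d_0$ be an integer, $1<\ell\le d_0/2$ and $d\ge d_0+L$. Let $C^*(d)$ be the smallest constant such that $\mathcal R_d(m,n,d)\le C^*(d)(m^{-1}+n^{-2\ell/d_0})$ for all $m\ge1$ and $n\ge3$. Then
\[
c\,d^{\,\omega}(\ln d)^{-5}\le C^*(d)\le C\,d^{\,\omega},\qquad\omega:=\frac{(L-1)(2\ell-L-2)}{d_0}.
\]
\end{coro}

The exponent $\omega$ vanishes exactly when $\ell\le2$. For an integer $\ell$, it equals $(\ell-1)(\ell-2)/d_0$.

\paragraph*{Note} For $d\ge n$ we have $\psi_d(n)=n^{-(\ell\wedge2)/d_0}$, and the lower bound holds for every $\ell>1$. So if $d_0\ge5$, no fixed order of operator-norm smoothness gives the parametric rate uniformly in $d$. In particular, the manifold assumptions of Theorem \ref{manifold} cannot be replaced by a lower bound on ball masses alone.

\section{Application to average treatment effects}\label{ate}

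We observe $N$ i.i.d.\ copies of $(X,W,Y)$, where $W\in\{0,1\}$, $Y=Y(W)$, and $W$ is independent of $(Y(0),Y(1))$ given $X$. Let $\hat h_w$ be the estimator of Section \ref{estimator} fitted on the group $W=w$. Set $\hat h_w:=0$ if that group has fewer than three units. We estimate $\mu:=\E[Y(1)-Y(0)]$ by
\[
\hat\mu:=\frac1N\sum_{i=1}^N(2W_i-1)\big(Y_i-\hat h_{1-W_i}(X_i)\big).
\]

\begin{coro}\label{atecor}
Let $1<\ell<1+d_0/2$. Suppose that both potential outcomes satisfy \ref{G1} and that $\eta\le\Pb(W=1\mid X)\le1-\eta$ for some $\eta>0$. Suppose also that $\X$ has diameter at most $1/2$, and that $\Pb(X\in B(z,r))\ge pr^{d_0}$ for $z\in\X$ and $r\le1$, with $p>0$. Then
\[
\E[(\hat\mu-\mu)^2]\le C\big(N^{-1}+\psi_\kappa(N)^2\big),
\]
where $C$ depends only on $\ell,d_0,\sigma,\eta$ and $p$.
\end{coro}

\section{Conclusion}\label{conclusion}

The ambient dimension can be removed from the risk of matching on smooth manifolds. On general supports it can be removed when $\ell\le2$ or when derivatives are measured in Hilbert--Schmidt norm. Otherwise its cost is described by \eqref{psi}.

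Three points are not settled here. The bounds of Theorem \ref{minimax} differ by a power of $\ln n$. For $\ell\ge1+d_0/2$ we do not prove a matching upper bound. The designs used in the lower bound are discrete, and we do not study whether the same price is paid under a doubling condition that is uniform in $d$.

\section{Proofs}\label{proofs}

In each proof, $C$ and $c$ depend only on the parameters allowed in the statement, and never on $d$.

Write $\hat h=g+b+\xi$, where $g+b$ is the conditional expectation of $\hat h$ given the source covariates. Conditioning on the source sample gives
\begin{equation}\label{decomp}
\E[(\hat e(h)-e(h))^2]\le\frac1m\E\int\hat h^2\md Q+\E\Big(\int\xi\md Q\Big)^2+\E\Big(\int b\md Q\Big)^2.
\end{equation}

\subsection{Proof of Theorem \ref{manifold}}

The map $u\mapsto\norm u^2+\norm{\varphi_z(u)}^2$ is strictly increasing along rays. Hence $P$ charges no sphere with centre in $\X$ and radius at most $r_0$.

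Fix $z$ and condition on $\tau=\tau(z)\le r_0$. The $k$ neighbours, in random order, are i.i.d.\ with law $P(\cdot\mid B(z,\tau))$. Let $u_i$ be the projection of $(X_i-z)/\tau$ on $E_z$. By \ref{M2} and \ref{M3}, the $u_i$ have a density at most $Cv(z)$ on the unit ball of $E_z$.

Lemma \ref{design} then gives weights $w^*$ such that $\sum_iw_i^*q(u_i)=q(0)$ for all polynomials $q$ of degree at most $L$ on $E_z$. With $\Lambda(z):=1\vee\norm{w^*}^2$ and $a:=1+1/(4L)$, it also gives
\begin{equation}\label{moment}
\E[\Lambda(z)^a\mid\tau]^{1/a}\le Cv(z)^{2L}.
\end{equation}
Set $\Lambda(z):=1$ when $\tau>r_0$.

\emph{Comparison of the weights.} For a vector $w$, let $S_j(w):=\sum_iw_i(X_i-z)^{\otimes j}-\ind{j=0}$. Expanding the squares shows that $w(z)$ minimises
\[
\mathcal J(w):=\sum_{j=0}^L\norm{S_j(w)}_\HS^2+\tau^{2L+2}\norm w^2.
\]
By the Leibniz rule, the derivative of order $L+1$ of $u\mapsto(u+\varphi_z(u))^{\otimes j}$ along any unit vector has Hilbert--Schmidt norm at most $C$. The weights $w^*$ reproduce the value at $0$ of the Taylor polynomial of this map. Therefore $\norm{S_j(w^*)}_\HS\le C\tau^{L+1}\norm{w^*}$. Since $\mathcal J(w(z))\le\mathcal J(w^*)$, we obtain
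\[
\norm{w(z)}^2\le C\Lambda(z),\qquad\norm{S_j(w(z))}_\HS\le C\tau^{L+1}\Lambda(z)^{1/2}.
\]

\emph{Bias.} The tensor $S_j(w(z))$ belongs to $F^{\otimes j}$, where $F$ is spanned by the $k$ vectors $X_i-z$. The restriction of $T_{z,j}$ to $F$ has Hilbert--Schmidt norm at most $k^{j/2}\mathcal G(z)$. So \ref{M1} gives
\[
|b(z)|\le C\mathcal G(z)(\tau\wedge r_0)^\ell\Lambda(z)^{1/2}.
\]
This also holds when $\tau>r_0$, since then $b(z)=-g(z)$. The binomial tail bound gives $\Pb(\tau>r)\le C\exp(-cnp(z)r^{d_0})$ for $r\le r_0$. With \eqref{moment}, it follows that
\[
\E[b(z)^2]^{1/2}\le Cv(z)^L\mathcal G(z)\big(1\wedge(np(z))^{-\ell/d_0}\big).
\]
Minkowski's integral inequality now bounds the last term of \eqref{decomp}. The first term is bounded as well, because $\E[\xi(z)^2]\le\sigma^2(z)\E\norm{w(z)}^2\le C\sigma^2(z)v(z)^{2L}$.

\emph{Noise.} The function $w_i$ vanishes on $\X$ outside the catchment area $\mathcal A_i:=\{y\in\X:i\in I_k(y),\ \tau(y)\le r_0\}$. By Cauchy--Schwarz,
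\[
\Big(\int w_i\md Q\Big)^2\le P(\mathcal A_i)\int w_i^2\rho\md Q.
\]
Let $\Gamma(z):=\max\{P(\mathcal A_i):z\in\mathcal A_i\}$, with $\max\emptyset=0$. Summing over $i$ gives
\[
\E\Big(\int\xi\md Q\Big)^2\le C\int\sigma^2(z)\rho(z)\,\E[\Lambda(z)\Gamma(z)]\md Q(z).
\]
H\"older's inequality, \eqref{moment} and Lemma \ref{catchment} give $\E[\Lambda(z)\Gamma(z)]\le Cv(z)^{2L}/n$. \qed

\subsection{Proof of Theorem \ref{upper}}

We have $\psi_\kappa(\nu/5)\le C\psi_\kappa(\nu)$, so we may let $n$ denote the size of each of the three parts. The map $\Phi$ depends only on the covariates of the first two parts, and $\norm\Phi\le C$ by Lemma \ref{key}.

\emph{Noise.} Use the notation of Lemma \ref{ridge} for the third part. Let $\e_i$ and $\e_a$ be the centred labels of its points and of the anchors. With $\zeta=\Phi(x)$ and $w=w(\zeta)$,
\[
\xi(x)=\sum_iw_i\e_i+\sum_a\Big(\zeta-\sum_iw_i\Phi(X_i)\Big)_a\e_a,
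\]
where $(\cdot)_a$ is the coordinate at the anchor $a$. By linearity, the same formula with $\zeta=\int\Phi\md Q$ gives $\int\xi\md Q$. In both cases the conditional variance is at most $\sigma^2J(\zeta)$. Lemma \ref{ridge} therefore yields
\begin{equation}\label{noise}
\E[\xi(x)^2]\le C\sigma^2,\qquad\E\Big(\int\xi\md Q\Big)^2\le\frac{C\sigma^2}n\int\rho\md Q.
\end{equation}

\emph{Localisation.} Assign each root to a point $y\in\mathcal Y$ at distance at most $1/2$. Roots are more than $1$ apart, so each $y$ receives at most one root. Let $T_y$ be the set of uncensored $x\in\X$ whose root is assigned to $y$. By \eqref{drift}, $T_y\subset B_y$.

Let $\Omega_y$ be the union of $T_y$ and the censored points of $\X\cap B(y,1/2)$. These sets cover $\X$. We claim that
\begin{equation}\label{local}
\E\int_{\Omega_y}b^2\md P\le CP(B_y)\,\psi_\kappa(np_y)^2.
\end{equation}

Fix $y$, and put $P_y:=P(B_y)$, $\nu:=np_y$ and $A:=P_y/p_y\ge1$. A point of $\X\cap B_y$ is censored with probability at most $e^{-\nu}\le C\psi_\kappa(\nu)^2$, and then $|b|\le1$. So only $T_y$ remains.

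The balls of radius $2^{-t-1}$ around the nodes of level $t$ in its tree are disjoint and lie in $B_y$. Hence $N_t\le A2^{(t+1)d_0}$, and Lemma \ref{key} applies to each block $B$ of this tree.

Features of different trees are orthogonal, so the ridge problem splits over the trees. On $T_y$, the function $b$ is the error of the noiseless ridge fit of $g-g\circ\pi$. Apply Lemma \ref{ridge} to $\Phi\mathbf 1_{T_y}$ and $(g-g\circ\pi)\mathbf 1_{T_y}$, with the comparison vector $\sum_B\beta_B$ from Lemma \ref{key}. Its approximation error is zero at the anchors, which belong to no block. Conditionally on the covariates of the first two parts, we get
\begin{equation}\label{blocks}
\E\int_{T_y}b^2\md P\le C\sum_B\Big(P(B)+\frac{M_B-1}n\Big)e_B^2.
\end{equation}

\emph{Summation over the scales.} For the block of scale $\delta$, put $u:=\delta/r_1(\nu)$ and $\phi:=P(B)/P_y\le1$, with $\phi:=0$ if $y$ receives no root. Let $\theta:=2(\ell-1)/d_0<1$. Since $M_B/A=\nu M_B/(nP_y)$, we have
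\[
\delta\vee r_j(M_B/A)\le r_j(\nu)\max\big\{1,\,u,\,(nP_y/M_B)^{1/d_0}\big\}.
\]
Consequently
\[
e_B^2\le\psi_\kappa(\nu)^2\,u^2\big[(1+u)^{2\ell-2}+(nP_y/M_B)^\theta\big].
\]
Given the anchors, $M_B-1$ is binomial with parameters $n$ and $P(B)$, so $\E[1/M_B]\le1/(nP(B))$. Jensen's inequality gives
\[
\E[M_B^{-\theta}]\le(nP(B))^{-\theta},\qquad\E[(M_B-1)M_B^{-\theta}]\le(nP(B))^{1-\theta}.
\]
So, given the anchors, the term of \eqref{blocks} indexed by $B$ has expectation at most
\[
CP_y\,\psi_\kappa(\nu)^2\,u^2(1+u)^{2\ell-2}\phi^{1-\theta}.
\]
A point of $B$ has no anchor within distance $\delta/2$. If $u>1$, then $r_1(\nu)=\nu^{-1/d_0}$, and \ref{G2} gives
\[
\E\phi\le\exp(-\nu(\delta/2)^{d_0})=\exp(-(u/2)^{d_0}).
\]
The values of $u$ form a geometric sequence of ratio $1/2$. Using $\E\phi^{1-\theta}\le(\E\phi)^{1-\theta}$, we find that the sum of $u^2(1+u)^{2\ell-2}\E\phi^{1-\theta}$ over them is at most $C$. This proves \eqref{local}.

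\emph{Conclusion.} Let $\mathcal B:=\sum_yR_yP(B_y)\psi_\kappa(np_y)$. We have
\[
\int_{\Omega_y}|b|\md Q\le R_y\Big(P(B_y)\int_{\Omega_y}b^2\md P\Big)^{1/2}.
\]
Minkowski's inequality and \eqref{local} give $\E(\int b\md Q)^2\le C\mathcal B^2$. As $\psi_\kappa\le1$, \eqref{local} also gives $\E\int b^2\md Q\le C\mathcal B$. Insert these bounds and \eqref{noise} into \eqref{decomp}, and use $\mathcal B/m\le\mathcal B^2+1/m$. \qed

\subsection{Proof of Theorem \ref{minimax}}

The upper bound is Theorem \ref{upper} with $\mathcal Y$ a single point.

The terms $1/n$ and $1/m$ of the lower bound follow from Le Cam's two-point method. For $1/n$, let $P=Q$ be a point mass, with $g\equiv\pm n^{-1/2}$ and standard Gaussian noise. For $1/m$, let $P$ be uniform on the origin and $(1/2,0,\dots,0)$. Take $g(x)=\sin(x_1)/2$, and let $Q$ give the origin mass $1/2\pm1/(4\sqrt m)$.

For the last term we may assume that $n$ exceeds a constant, since otherwise the term $1/n$ suffices. Put $J:=\lceil\ln n\rceil$. Let $N$ be the smallest power of $2^{d_0}$ with $N\ge4nJ^4$. Let $d'\ge1$ be the largest power of $2^{d_0}$ with $d'\le\kappa$ and $d_0+Ld'\le d$. Then $d'\ge c\kappa$. Define
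\[
\varrho_j:=\big(1\wedge d'^{\,j-1}/N\big)^{1/d_0},\qquad\Psi:=\varrho_1\prod_{j=1}^L\varrho_j^{\alpha_j}\ \ge\ c\,\psi_\kappa(n)(\ln n)^{-4\ell/d_0}.
\]

\emph{Step 1: the support.} We work in $\R^{d_0}\times(\R^{d'})^L\subset\R^d$. Functions are extended to $\R^d$ by ignoring the other coordinates.

Let $a$ run over a cubic grid in $\R^{d_0}$ with $1/\varrho_L$ points per side and spacing $5\sqrt L\varrho_L$. Let $\iota=(\iota_1,\dots,\iota_{L-1})$ run over the integer vectors with $1\le\iota_j\le(\varrho_{j+1}/\varrho_j)^{d_0}$. These upper limits are integers and are at most $d'$. For $L=1$ there is a single, empty, index $\iota$.

Let $(\mathbf e_i)$ be the canonical basis of $\R^{d'}$, and let the vectors $v_\iota$ be independent and uniform on $\{\pm d'^{-1/2}\}^{d'}$. Define the $N$ points
\[
x_{a,\iota}:=\big(a,\ \varrho_1v_\iota,\ \varrho_1\mathbf e_{\iota_1},\dots,\varrho_{L-1}\mathbf e_{\iota_{L-1}}\big),
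\]
and let $Q$ be uniform on them.

There is $C_1\ge1$ such that $Q(B(z,C_1r))\ge r^{d_0}$ for each of these points $z$ and all $r\le1$. We check this in three ranges.
\begin{itemize}
\item If $r\le\varrho_1$, the point $z$ alone has mass $\varrho_1^{d_0}$.
\item If $\varrho_j\le r\le\varrho_{j+1}$, the points sharing $a,\iota_{j+1},\dots,\iota_{L-1}$ with $z$ lie within $2\sqrt L\varrho_j$ of $z$, and have mass $\varrho_{j+1}^{d_0}$.
\item If $r\ge\varrho_L$, take a subcube of the grid with $\lceil r/\varrho_L\rceil$ points per side that contains the first component of $z$.
\end{itemize}

\emph{Step 2: interpolation of signs.} Fix a sign $\epsilon_x=\epsilon_{a,\iota}$ for each point $x=x_{a,\iota}$. Define the $L$-linear forms
\[
T_a(u_0,\dots,u_{L-1}):=\sum_\iota\epsilon_{a,\iota}\langle v_\iota,u_0\rangle\prod_{j=1}^{L-1}(u_j)_{\iota_j}.
\]
We bound them by the usual net argument for random tensors \cite{TS}. For fixed unit vectors, this is a Rademacher sum in the entries of the $v_\iota$, and its squared coefficients add up to at most $1/d'$. So it exceeds $t$ in absolute value with probability at most $2e^{-d't^2/2}$. The unit sphere has a $1/(2L)$-net with at most $(1+4L)^{d'}$ points, and $\norm{T_a}_\op$ is at most twice the maximum over the net. Thus, for any fixed signs, a union bound gives
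\begin{equation}\label{tensor}
\max_a\norm{T_a}_\op\le C\sqrt{\ln n}\quad\text{with probability at least }1-1/n.
\end{equation}

Fix a smooth function $\chi$ equal to $1$ on $[0,L]$ and to $0$ on $[4L,\infty)$. For $x=(x',u_0,\dots,u_{L-1})$, put
\[
F(x):=\varrho_L^{\alpha}\sum_a\chi\big(\norm{x-(a,0)}^2/\varrho_L^2\big)\,T_a(u_0,\dots,u_{L-1}).
\]
The summands have disjoint supports, and $F(x_{a,\iota})=\epsilon_{a,\iota}\Psi$.

The derivatives of $\chi(\norm\cdot^2)$ have operator norms bounded independently of the dimension. So under \eqref{tensor},
\[
\norm{D^jF}_\op\le C\sqrt{\ln n}\,\varrho_L^{\ell-j}\qquad(0\le j\le L+1).
\]
Use the case $j=L+1$ at distances below $\varrho_L$, and the case $j=L$ at larger distances. This shows that $D^LF$ is $\alpha$-H\"older with constant $C\sqrt{\ln n}$. If $\kappa=1$, then $F$ depends on only $d_0+L$ coordinates, and the same bounds hold in Hilbert--Schmidt norm.

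Now shrink the support by the factor $2C_1$, and set $g(x):=cF(2C_1x)/\sqrt{\ln n}$. The new support has diameter at most $1/2$, and $Q(B(z,r))\ge r^{d_0}$ on it. Under \eqref{tensor}, and for $c$ small enough, $g$ satisfies \ref{G1}. Its values on the support are $\eta\epsilon_x$, where $\eta:=c\Psi/\sqrt{\ln n}$. We take the labels to be noiseless.

\emph{Step 3: two priors.} We match moments, as in \cite{WY} and, for treatment effects with discrete covariates, in \cite{ZBHK}. For $1\le i\le J$, let
\[
\lambda_i:=\prod_{j\le J,\,j\ne i}\frac{j^4}{j^4-i^4}.
\]
These are the Lagrange weights at $0$ for the nodes $i^4$. Hence $\sum_i\lambda_i=1$, and $\sum_i\lambda_ii^{4q}=0$ for $1\le q<J$.

Extending the product to all $j\ne i$ increases its absolute value. The product formulas for $\sin$ and $\sinh$ then give $|\lambda_i|\le4\pi i/\sinh(\pi i)$. It follows that $\sum|\lambda_i|\le1.2$, $\sum|\lambda_i|i^4\le3.2$ and $\sum|\lambda_i|i^8\le C$.

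Let $(U,\epsilon)$ equal $(i^4,\operatorname{sign}\lambda_i)$ with probability proportional to $|\lambda_i|$. Then
\[
1\le U\le J^4,\quad\E U\le3.2,\quad\E U^2\le C,\quad\E\epsilon\ge5/6,\quad\E[\epsilon U^q]=0\ \ (1\le q<J).
\]
Under the prior $\Pi_\pm$, the pairs $(U_x,\epsilon_x)$ are independent copies of $(U,\pm\epsilon)$, independent of the $v_\iota$. The source law is $P(\{x\}):=U_x/\sum_{x'}U_{x'}$.

By Chebyshev's inequality and \eqref{tensor}, the following three properties hold with probability $1-o(1)$, uniformly in $d$:
\[
\sum_xU_x\le4N,\qquad\pm\frac1N\sum_x\epsilon_x\ge\frac12,\qquad\max_a\norm{T_a}_\op\le C\sqrt{\ln n}.
\]
On this event $P\ge Q/4$, the model belongs to $\Sigma_\kappa(d)$, and $\pm e(h)\ge\eta/2$.

\emph{Step 4: testing.} Reveal the $v_\iota$. Then $Q$ is known, and the target sample carries no information.

Suppose that each point $x$ is observed $n_x$ times, where the $n_x$ are conditionally independent Poisson variables with means $\gamma U_x$, and $\gamma:=2n/N$. With probability $1-o(1)$ the total is at least $n$. The first $n$ observations, in random order, then form an i.i.d.\ sample from $P$.

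Under either prior, the data reduce to the i.i.d.\ pairs $(n_x,\epsilon_x\ind{n_x\ge1})$. The total variation distance between the two laws of one pair is
\[
\sum_{j\ge1}\Big|\E\Big[\epsilon\,e^{-\gamma U}\frac{(\gamma U)^j}{j!}\Big]\Big|\le\sum_{q\ge J}\frac{(2\gamma J^4)^q}{q!}\le\frac2{J!}.
\]
Here we expanded the exponential, and used the vanishing moments and $2\gamma J^4\le1$. The distance between the two laws of the data is thus at most $2N/J!=o(1)$.

If an estimator has maximal risk $R$, its sign is a test between $\Pi_+$ and $\Pi_-$. Each of its two error probabilities is at most $4R/\eta^2+o(1)$, and their sum is at least $1-o(1)$. Hence $R\ge\eta^2/16$ for large $n$, which is the claimed bound. \qed

\subsection{Proofs of the corollaries}

For Corollary \ref{price}, note that $\omega=\frac2{d_0}\sum_j(j-1)\alpha_j$. So $\psi_d(n)^2\le d^{\,\omega}n^{-2\ell/d_0}$, with equality when $n\ge d^{L-1}$. Also $n^{-1}\le n^{-2\ell/d_0}$. Both inequalities now follow from Theorem \ref{minimax}, with $m=n=d^L$ for the lower one.

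For Corollary \ref{atecor}, condition on the treatments and let $N_w$ be the group sizes. The groups are independent samples. Their covariate laws satisfy \ref{G2} with $p_y=\eta p$ and $R_y=\eta^{-2}$.

Apply Theorem \ref{upper} once with each group as the source. The conditional mean-squared distance from $\hat\mu$ to
\[
\tilde\mu:=\sum_w\frac{N_w}N\,\E[Y(1)-Y(0)\mid W=w]
\]
is at most $C(N^{-1}+\psi_\kappa(N)^2)$ when $N_0\wedge N_1\ge3\vee(\eta N/2)$. It is at most $C$ otherwise, an event of probability at most $Ce^{-cN}$. Finally, $\E(\tilde\mu-\mu)^2\le C/N$. \qed

\appendix

\begin{lemma}[Reproducing weights]\label{design}
Let $K:=\binom{d_0+L}L$ and $k\ge K+2L$. Let $u_1,\dots,u_k$ be i.i.d.\ in the unit ball of $\R^{d_0}$, with density at most $v$. Almost surely, there are weights $w^*$ such that $\sum_iw_i^*q(u_i)=q(0)$ for all polynomials $q$ of degree at most $L$, and
\[
\Pb(\norm{w^*}^2>tv^{2L})\le Ct^{-1-1/(2L)}\qquad(t>0),
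\]
where $C$ depends only on $d_0$ and $L$.
\end{lemma}
\begin{proof}
We use only the first $K+2L$ points. Let $V$ be the matrix of the monomials evaluated at these points. It has rank $K$ almost surely. Denote its singular values by $s_1\ge\dots\ge s_K$. The reproducing weights of least norm satisfy $\norm{w^*}\le1/s_K$.

For a set $I$ of $K-1$ indices, let $q_I$ be the polynomial with unit coefficient vector that vanishes at $u_i$ for $i\in I$. It is almost surely unique up to sign. Choose $I$ so that its rows span the largest volume. By the Cauchy--Binet formula, this volume is at least $cs_1\cdots s_{K-1}$, and every $K\times K$ minor is at most $s_1\cdots s_K$ in absolute value. Hence $|q_I(u_i)|\le Cs_K$ for the $2L+1$ indices $i\notin I$.

We use the following sublevel estimate \cite{CW}. For a polynomial $q$ of degree at most $L$ with unit coefficient vector, the set $\{\norm u\le1:|q(u)|\le\e\}$ has volume at most $C\e^{1/L}$. Condition on $(u_i)_{i\in I}$ for each fixed $I$, and take a union bound over $I$. This gives $\Pb(s_K\le\e)\le C(v\e^{1/L})^{2L+1}$. Take $\e=t^{-1/2}v^{-L}$.
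\end{proof}

\begin{lemma}[Catchment areas]\label{catchment}
In the proof of Theorem \ref{manifold}, $\Pb(\Gamma(z)>t)\le Ce^{-cnt}$ for all $z\in\X$ and $t>0$.
\end{lemma}
\begin{proof}
We apply Stone's cone argument \cite{stone} to the secant directions of $\X$. Condition on $X_1=x$. By \ref{M2}, the directions from $x$ to other points of $\X\cap B(x,r_0)$ lie within $1/4$ of the unit sphere of $E_x$. They can therefore be split into $C(d_0)$ classes of diameter less than $1$. Let $\mathcal C$ be the set of these points whose direction is in a given class. If $y,y'\in\mathcal C$ and $\norm{y'-x}\le\norm{y-x}$, then $\norm{y-y'}<\norm{y-x}$.

If $P(\mathcal C)>t$, choose $r$ with $P(\mathcal C\cap B(x,r))=t$. When $P(\mathcal A_1\cap\mathcal C)>t$, some $y\in\mathcal A_1\cap\mathcal C$ lies outside $B(x,r)$. Every source point in $\mathcal C\cap B(x,r)$ is closer to $y$ than $x$ is, so there are fewer than $k$ of them. The binomial tail bound and a union bound over the classes give
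\[
\Pb(P(\mathcal A_1)>t\mid X_1)\le Ce^{-cnt}.
\]

Similarly, $\Pb(z\in\mathcal A_1\mid X_1)\le Ce^{-cnF}$, where $F:=P(B(z,\norm{X_1-z}))$ satisfies $\Pb(F\le u)\le u$. By symmetry and the conditional Cauchy--Schwarz inequality,
\[
\Pb(\Gamma(z)>t)\le n\,\Pb\big(z\in\mathcal A_1,\,P(\mathcal A_1)>t\big)\le Cn\,\E[e^{-cnF/2}]\,e^{-cnt/2}\le Ce^{-cnt/2}.\qedhere
\]
\end{proof}

The next lemma gathers two known arguments: the view of ridge regression as balancing weights \cite{kallus,HMZ}, and the leave-one-out bound \cite{zhang}.

\begin{lemma}[Ridge regression]\label{ridge}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, and let $\Phi$ take values in a Hilbert space, with $\norm\Phi^2\le C_0$. Put $\Phi_i:=\Phi(X_i)$. For a vector $\zeta$, let $J(\zeta)$ and $w(\zeta)$ be the minimum and the minimiser of
\[
w\mapsto\norm w^2+\Big\lVert\zeta-\sum_iw_i\Phi_i\Big\rVert^2.
\]
\begin{enumerate}
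\item The map $\zeta\mapsto w(\zeta)$ is linear. The ridge fit of responses $(y_i)$ with penalty $\norm\beta^2$ equals $\sum_iw_i(\Phi(x))y_i$ at $x$. Moreover,
\[
J(\Phi(x))\le C_0,\qquad\E J\Big(\int\Phi\md Q\Big)\le\frac{1+C_0}n\int\rho\md Q.
\]
\item Let $\bar f$ be the ridge fit of the responses $f(X_i)$, with $f$ bounded. For every $\beta$,
\[
\E\int(\bar f-f)^2\md P\le(1+C_0)^2\Big(\int(f-\langle\beta,\Phi\rangle)^2\md P+\frac{\norm\beta^2}{n+1}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
With $\mathsf G$ the Gram matrix of the $\Phi_i$, we have $w(\zeta)=(\mathsf G+I)^{-1}(\langle\Phi_i,\zeta\rangle)_i$. This is the usual formula for ridge weights. The two bounds on $J$ follow by comparison with $w=0$ and with $w_i=\rho(X_i)/n$.

For the second part, add an independent point $X_{n+1}\sim P$. Let $R_1,\dots,R_{n+1}$ be the residuals of the fit on all $n+1$ points. The Sherman--Morrison formula gives
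\[
f(X_{n+1})-\bar f(X_{n+1})=\Big(1+\Big\langle\Phi_{n+1},\Big(I+\sum_{i\le n}\Phi_i\otimes\Phi_i\Big)^{-1}\Phi_{n+1}\Big\rangle\Big)R_{n+1}.
\]
The factor is at most $1+C_0$. The residuals are exchangeable, and $\sum_iR_i^2$ is at most the value of the ridge criterion at $\beta$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}[Key Lemma]\label{key}
The features of Section \ref{estimator} satisfy $\norm\Phi\le C(L)$.

Assume \ref{G1} with $1<\ell<1+d_0/2$. Let $B$ be a block of scale $\delta$ whose tree satisfies $N_t\le A2^{(t+1)d_0}$ for all $t$, with $A\ge1$. Put
\[
e_B:=\delta\prod_{j=1}^L\big(\delta\vee r_j(M_B/A)\big)^{\alpha_j}.
\]
Then there is a vector $\beta_B$, supported on the components indexed by $B$, such that
\[
\norm{\beta_B}^2\le C(M_B-1)e_B^2,\qquad\sup_{x\in B}\big|g(x)-g(\pi(x))-\langle\beta_B,\Phi(x)\rangle\big|\le Ce_B,
\]
where $C$ depends only on $\ell$ and $d_0$.
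\end{lemma}
\begin{proof}
Fix $x\in B$ and write $c_{s,j}$ for $c_{s,j}(x)$. Declare all pairs $(-1,j)$ inactive, with $t(-1,j)=0$ and $\Delta_{-1,j}=1$. The level $t(s,j)$ is non-decreasing in $s$ and non-increasing in $j$. So the balls $\mathcal U_{s,j}:=B(\pi(x),2\Delta_{s,j})$ decrease with $s$ and increase with $j$. By \eqref{drift}, $\mathcal U_{s,j}$ contains $c_{s,j}$, and it contains $x$.

In either norm, contracting a tensor with a unit vector does not increase its norm. For $1\le j<L$ and a function $f$ of class $C^{j+1}$, the mean value inequality therefore gives
\begin{equation}\label{mvt}
D^jf(c_{s,j})=0\quad\Longrightarrow\quad\sup_{\mathcal U_{s,j}}|D^jf|\le4\Delta_{s,j}\sup_{\mathcal U_{s,j+1}}|D^{j+1}f|.
\end{equation}
Likewise, $f(\pi(x))=0$ implies $|f(x)|\le\delta\sup_{\mathcal U_{s,1}}|Df|$.

\emph{Step 1: the features are bounded.} Let $T$ be a symmetric $j$-tensor, and let
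\[
f:=\langle T,G_j(\,\cdot\,;\pi(x),c_{s,1},\dots,c_{s,j-1})\rangle.
\]
By \eqref{gonch}, $D^jf\equiv T$, and each lower derivative of $f$ vanishes at the corresponding centre. Iterating \eqref{mvt} gives $|f(x)|\le4^L\delta\prod_{i<j}\Delta_{s,i}\norm T_\HS$. By duality, the component \eqref{feature} has norm at most $4^L/(1+\bar s-s)$. The squares are summable over $s$, which proves the first claim.

If $M_B=1$, then $e_B=\delta$ and $\beta_B=0$ works. Assume from now on that $M_B\ge2$.

\emph{Step 2: a chain of interpolants.} For $-1\le s\le\bar s$, let $q_s$ be the polynomial of degree at most $L$ such that
\[
q_s(\pi(x))=g(\pi(x)),\qquad D^jq_s(c_{s,j})=D^jg(c_{s,j})\,\ind{(s,j)\text{ active}}\quad(1\le j\le L).
\]
For fixed $s$, the inactive orders form a final segment. So $D^jq_s\equiv0$ when $(s,j)$ is inactive, and $q_{-1}\equiv g(\pi(x))$. We claim that
\begin{equation}\label{error}
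\sup_{\mathcal U_{s,j}}|D^j(g-q_s)|\le4^{L-j+1}\prod_{i=j}^L\Delta_{s,i}^{\alpha_i}\qquad(1\le j\le L).
\end{equation}
If $(s,j)$ is inactive, the product is $1$ and the claim follows from $|D^jg|\le1$. If $j=L$ is active, it is the H\"older condition. The other cases follow from \eqref{mvt} by downward induction on $j$.

With $E_s:=\prod_{i=1}^L\Delta_{s,i}^{\alpha_i}$, we deduce that
\begin{equation}\label{final}
|g(x)-q_{\bar s}(x)|\le C\delta E_{\bar s}.
\end{equation}

\emph{Step 3: the increments are linear in the features.} Apply \eqref{gonch} to $q_s-q_{s-1}$, with the centres $\pi(x),c_{s,1},\dots,c_{s,L}$. The term of order $0$ and the inactive terms vanish, which leaves
\[
q_s(x)-q_{s-1}(x)=\sum_{j:\,(s,j)\text{ active}}\big\langle a_{s,j},\,G_j(x;\pi(x),c_{s,1},\dots,c_{s,j-1})\big\rangle,\qquad a_{s,j}:=D^j(g-q_{s-1})(c_{s,j}).
\]
The polynomial $D^jq_{s-1}$ is determined by the conditions of orders $i\ge j$. They are imposed at the nodes $c_{s-1,i}$, and $t(s-1,i)\le t(s,j)$. Each of these nodes is thus $c_{s,j}$ or one of its ancestors. Hence $a_{s,j}$ depends on $x\in B$ only through the node $c_{s,j}$.

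We may therefore define the component of $\beta_B$ at $(B,s,j,c_{s,j})$ to be
\[
(1+\bar s-s)\,\delta\prod_{1\le i<j}\Delta_{s,i}\cdot a_{s,j},
\]
and to be zero at the nodes that no $x\in B$ reaches. Telescoping gives $\langle\beta_B,\Phi(x)\rangle=q_{\bar s}(x)-g(\pi(x))$.

Since $c_{s,j}\in\mathcal U_{s-1,j}$, \eqref{error} bounds the norm $|\cdot|$ of this component by $C(1+\bar s-s)\delta E_{s-1}$. Its squared Hilbert--Schmidt norm is larger than its squared norm $|\cdot|$ by a factor of at most $\kappa^{j-1}$. There are $N_{t(s,j)}\le2^s/\kappa^{j-1}$ nodes, so the factors $\kappa^{j-1}$ cancel:
\begin{equation}\label{beta}
\norm{\beta_B}^2\le C\delta^2\sum_{s=0}^{\bar s}(1+\bar s-s)^2\,2^sE_{s-1}^2.
\end{equation}

\emph{Step 4: the radii.} If $(s,j)$ is active and $t=t(s,j)<S$, then
\[
2^s<N_{t+1}\kappa^{j-1}\le A2^{(t+2)d_0}\kappa^{j-1}.
\]
If $(s,j)$ is inactive, then $2^s<A\kappa^{j-1}$. In the remaining case $\Delta_{s,j}=\delta$. So for all $-1\le s\le\bar s$,
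\[
\Delta_{s,j}\le\delta\vee\big(1\wedge4(A\kappa^{j-1}2^{-s})^{1/d_0}\big)\le C2^{(\bar s-s)/d_0}\big(\delta\vee r_j(M_B/A)\big).
\]
Thus $\delta E_s\le C2^{(\bar s-s)(\ell-1)/d_0}e_B$. With \eqref{final}, this gives the approximation bound. With \eqref{beta}, it gives
\[
\norm{\beta_B}^2\le CM_Be_B^2\sum_{u\ge0}(1+u)^2\,2^{-u(1-2(\ell-1)/d_0)}.
\]
The series converges because $\ell<1+d_0/2$, and $M_B\le2(M_B-1)$.
\end{proof}

\end{document}
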